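# Superlinear Convergence of a Non-monotone Adaptive Trust Region Method Whose Radius Is the Length of the Cauchy Step

Claude

*Autonomous unpublished manuscript*

**Abstract -** We study the non-monotone trust region method with the Shi–Guo adaptive radius when the auxiliary direction is the negative gradient and the sub-problems are solved exactly. For a positive definite model, this radius excludes the Newton step unless the gradient is an eigenvector of the model matrix. We prove that the method is nevertheless superlinearly convergent. On strongly convex quadratics with condition number $\kappa$ and the exact model, $\|g_k\|\le(1-\kappa^{-1/k})^k\|g_0\|$, and we determine the worst-case iteration count up to an absolute factor. With exact, locally Lipschitz Hessians, every run converging to a nondegenerate minimizer obeys one of two laws: its Q-order is at least $5/3$, or its error ratio is asymptotic to $C(h/h')^{2k}$ for two eigenvalues $h<h'$ of the Hessian. The exponent $5/3$ is sharp. With BFGS matrices, convergence is R-superlinear from every starting point on smooth strongly convex functions whose Hessian is Lipschitz near the minimizer.

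**Keywords:** adaptive trust region method, Cauchy step, non-monotone technique, superlinear convergence, BFGS update.

## 1. INTRODUCTION

We are concerned with the problem

$$\min f(x),\quad x\in R^n,\tag{1}$$

for a function $f$ of class $C^2$. Our notation is as follows.

- $\|\cdot\|$ denotes the Euclidean norm, $g=\nabla f$, $f_k=f(x_k)$, $g_k=g(x_k)$, $t_k=\|g_k\|$ and $u_k=g_k/t_k$.
- For a symmetric matrix $B$ and a unit vector $u$, we put $\theta(B,u)=u^TBu$ and $\sigma(B,u)=\|Bu-\theta(B,u)u\|$. We write $B+\lambda$ for $B+\lambda I$.
- $c$ and $C$ are positive constants that may change from line to line. The relation $a\asymp b$ means $cb\le a\le Cb$, and $a\sim b$ means $a/b\to1$.

A trust region method obtains its trial step from the sub-problem

$$\min\ m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd,\quad s.t.\ \|d\|\le\Delta_k.\tag{2}$$

Shi and Guo [2, 3] compute the radius afresh at each iterate. They take a direction $q_k$ whose angle $\omega_k$ with $-g_k$ satisfies $\cos\omega_k\ge\tau>0$, and they try the radii

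$$\Delta_k=\rho^p\,\frac{-g_k^Tq_k}{q_k^T\overline B_kq_k}\,\|q_k\|,\quad p=0,1,2,\dots\tag{3}$$

Here $0<\rho<1$, and $\overline B_k=B_k+i$ for the least integer $i\ge0$ that makes the denominator positive.

Ahookhosh and Amini [4] combined this rule with the non-monotone technique of Grippo et al. [6]. Li, Zhou, Wu and Sun [1] combined it with the reference value of [5],

$$R_k=\eta_kf_{l(k)}+(1-\eta_k)f_k,\qquad f_{l(k)}=\max_{0\le j\le\min\{k,M\}}f_{k-j},\tag{4}$$

and studied global convergence. A further variant of the radius appears in [7].

The simplest direction, and the only one admissible for every $\tau\le 1$, is $q_k=-g_k$. If $B_k$ is positive definite, the first radius is then

$$\Delta_k=\frac{\|g_k\|^3}{g_k^TB_kg_k}\le\|B_k^{-1}g_k\|,\tag{5}$$

which is the length of the Cauchy step. The inequality is strict unless $g_k$ is an eigenvector of $B_k$. How fast does the method converge with this choice?

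To our knowledge, the best available answer is the linear rate of Shi and Guo, since the superlinear results for (3) take $q_k=-B_k^{-1}g_k$ [2, 3, 4]. Recent local analyses of other radius rules [8, 9, 10] proceed by showing that the constraint in (2) eventually becomes inactive. In particular, Rieussec and Bastin [8] show that rules capped by a multiple of $\|g_k\|$ need a condition depending on the solution to reach inactivity. By (5), that route is closed here.

We show that the method is superlinear for a different reason. A constrained step acts on the gradient as a step of inverse iteration. The gradient therefore turns towards an eigenvector, and the gap in (5) closes. With exact sub-problem solutions, and for all parameters in (4), we obtain the following.

- On strongly convex quadratics with the exact model, we find the worst-case iteration count, which is at most logarithmic in the condition number (Theorem 4). On such problems, a non-terminating run whose gradient has a component in the lowest eigenspace is Q-superlinear if and only if $\omega_k\to0$ (Proposition 5).
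- At a nondegenerate minimizer, the Dennis–Moré condition with uniformly bounded $B_k\succ0$ and $B_k^{-1}$ gives R-superlinear convergence (Theorem 6), but not Q-superlinear convergence (Example 9). This covers BFGS on smooth strongly convex functions with a locally Lipschitz Hessian (Theorem 8).
- With exact, locally Lipschitz Hessians, convergence to a nondegenerate minimizer is Q-superlinear and follows one of two laws (Theorem 10). If the Hessian there has distinct eigenvalues $h_1<h_2<\cdots$, at least two in number, then $\|x_k-x^*\|^{1/k^2}\to h_1/h_2$ for a set of starting points of density one at $x^*$ (Theorem 11).

Several tools come from earlier work. Viewing the gradient as a probability distribution on the spectrum is Akaike's idea [11]. On a quadratic, an exact trust region step is a proximal step [12], and also a step of the ball-proximal method [13]. Richtárik and Li [14] study that method with radii based on subgradient norms or objective gaps. Their Proposition 2.6 gives $u_k^Tu_{k+1}\ge t_{k+1}/t_k$, which our identity (8) refines for the radius (5). The facts we need about BFGS matrices are due to Byrd and Nocedal [15].

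Section 2 states the algorithm and three lemmas. Section 3 treats quadratic functions, Section 4 treats general functions, and Section 5 concludes.

## 2. THE ADAPTIVE TRUST REGION METHOD

In Section 4 we use the following assumptions.

**(H1)** The sequence $\{x_k\}$ is infinite and converges to a point $x^*$ with $g(x^*)=0$ and $H=\nabla^2f(x^*)\succ0$.

**(H2)** For large $k$, $B_k\succ0$, and $\|B_k\|$ and $\|B_k^{-1}\|$ are bounded. The accepted steps satisfy the Dennis–Moré condition [16], $\|(B_k-H)d_k\|=o(\|d_k\|)$.

**(H3)** $B_k=\nabla^2f(x_k)$, and $\nabla^2f$ is Lipschitz continuous near $x^*$.

Note that (H1) and (H3) imply (H2). We denote the distinct eigenvalues of $H$ by $h_1<h_2<\cdots$, and the orthogonal projectors onto their eigenspaces by $\Pi_1,\Pi_2,\dots$

**Algorithm 1**

**Step 1** Choose $x_0$, a symmetric $B_0$, constants $\mu,\rho\in(0,1)$, an integer $M\ge0$ and weights $\eta_k\in[0,1]$. Set $k=0$.

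**Step 2** If $g_k=0$, stop. Otherwise choose $q_k$ and set $p=0$.

**Step 3** Compute $\Delta_k$ from (3) and a global solution $d_k$ of (2). Put $pred_k=m_k(0)-m_k(d_k)$.

**Step 4** If $R_k-f(x_k+d_k)<\mu\,pred_k$, increase $p$ by one and return to Step 3.

**Step 5** Set $x_{k+1}=x_k+d_k$, form $B_{k+1}$, increase $k$ by one and return to Step 2.

This is the algorithm of [1] with zero stopping tolerance. We have restored a minus sign missing from formula (6) there. We also restart $p$ from zero at each iterate, as the proof of Theorem 10 there presupposes. **Except in Proposition 5, we always take $q_k=-g_k$.**

Since $f_k\le R_k\le f_{l(k)}$, the sequence $f_{l(k)}$ is nonincreasing. Moreover, a step is accepted whenever the ordinary ratio $r_k=(f_k-f(x_k+d_k))/pred_k$ is at least $\mu$. For $B_k\succ0$, the solution of (2) is characterized [17] by feasibility and

$$(B_k+\lambda_k)d_k=-g_k,\qquad\lambda_k\ge0,\qquad\lambda_k(\Delta_k-\|d_k\|)=0.\tag{6}$$

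**Lemma 1** Let $B\succ0$, $\|u\|=1$ and $\theta=\theta(B,u)$. There is a unique $\lambda=\lambda(B,u)\in[0,\theta)$ for which $T=T(B,u)=\theta(B+\lambda)^{-1}u$ is a unit vector. It depends smoothly on $(B,u)$ and vanishes exactly when $u$ is an eigenvector.

Put $\phi=\phi(B,u)=\lambda/\theta$. For each eigenvalue $h$ of $B$, let the random variable $X$ take the value $h/\theta$ with probability equal to the squared norm of the corresponding component of $u$. Then

$$EX=1,\qquad E(X+\phi)^{-2}=1,\tag{7}$$

$$\phi+\frac{\theta(B,T)}{\theta}=u^TT\le1,\tag{8}$$

$$\phi=E\left[(X-1)^2\,\frac{2X+1+3\phi}{(X+\phi)^2(1+\phi)(2+\phi)}\right]\ge E\,\frac{(X-1)^2}{6(X+1)}.\tag{9}$$

In particular, $\phi\asymp\sigma(B,u)^2$ when the spectrum of $B$ stays in a fixed compact subset of $(0,\infty)$.

**Proof.** The condition $\|T\|=1$ is the second equation in (7). Its left side has a negative derivative in $\phi$ and is less than one at $\phi=1$. At $\phi=0$ it is at least one by Jensen's inequality, with equality exactly when $X$ is constant. This gives existence, uniqueness and the criterion for $\lambda=0$. Smoothness follows from the implicit function theorem applied to $\|T\|^2=1$.

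Multiplying $(B+\lambda)T=\theta u$ by $T^T/\theta$ gives (8). For (9), take expectations in

$$\frac1{y^2}-\frac1{a^2}+\frac{2(y-a)}{a^3}=\frac{(y-a)^2(2y+a)}{y^2a^3}$$

with $y=X+\phi$ and $a=1+\phi$, and use (7) and $\phi<1$. The last assertion follows because $E(X-1)^2=\sigma(B,u)^2/\theta^2$. ∎

**Lemma 2** Let the spectrum of $B$ lie in a fixed compact subset of $(0,\infty)$, and let $0\le\lambda\le\Lambda$ with $\Lambda$ fixed. For a unit vector $u$, let $v$ be the normalization of $(B+\lambda)^{-1}u$. Then

(a) $\sigma(B,v)\asymp\sigma(B,u)$;

(b) $\|v-u\|\le C\sigma(B,u)$;

(c) $\theta(B,v)\le\theta(B,u)-c\,\sigma(B,u)^2$.

**Proof.** Let $b_i$ be the eigenvalues of $B$, let $w_i$ be the squared components of $u$, and put $a_i=(b_i+\lambda)^{-2}$. The squared components of $v$ are $w_ia_i/\sum_jw_ja_j\asymp w_i$. Parts (a) and (c) follow from

$$\sigma(B,u)^2=\sum_{i<j}w_iw_j(b_j-b_i)^2,\qquad\theta(B,u)-\theta(B,v)=\frac{\sum_{i<j}w_iw_j(b_j-b_i)(a_i-a_j)}{\sum_jw_ja_j}.$$

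For (b), put $\theta=\theta(B,u)$ and normalize the vector

$$(\theta+\lambda)(B+\lambda)^{-1}u=u-(B+\lambda)^{-1}(Bu-\theta u).\qquad∎$$

**Lemma 3** Let $B_k\succ0$, and evaluate $\theta$, $\phi$ and $T$ at $(B_k,u_k)$. Every trial step satisfies $\|d_k\|=\Delta_k$ and $pred_k\ge\frac12t_k\Delta_k$. The first trial step satisfies

$$d_k=-\frac{t_k}{\theta}\,T,\qquad\lambda_k=\lambda(B_k,u_k),\qquad g_k+B_kd_k=t_k\phi\,T.\tag{10}$$

If $f(x_k+d)\le f_k+g_k^Td+\frac L2\|d\|^2$ for all trial steps $d$, then the accepted radius satisfies

$$\frac{t_k}{\Delta_k}=\theta\ \text{ if }p=0,\qquad\frac{t_k}{\Delta_k}\le\frac{L}{\rho(1-\mu)}\ \text{ if }p\ge1.\tag{11}$$

**Proof.** Lemma 1 and (6) give (10) and show that $\Delta_k\le t_k/\theta\le\|B_k^{-1}g_k\|$. Hence $\|d_k\|=\Delta_k$. Comparison with the step $-\Delta_ku_k$ gives $pred_k\ge t_k\Delta_k-\frac12\theta\Delta_k^2\ge\frac12t_k\Delta_k$.

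Under the last hypothesis, $f(x_k+d_k)-m_k(d_k)\le\frac L2\Delta_k^2$, so $r_k\ge1-L\Delta_k/t_k$. A rejected radius therefore exceeds $(1-\mu)t_k/L$, and (11) follows. ∎

## 3. CONVERGENCE ON QUADRATIC FUNCTIONS

In this section $f$ is quadratic with Hessian $H\succ0$, and $B_k=H$. Then $r_k=1$, so the first trial step is always accepted, and $g_{k+1}=\lambda_k(H+\lambda_k)^{-1}g_k$.

Let $N(\varepsilon,\kappa)$ be the worst-case number of iterations needed to reach $t_k\le\varepsilon t_0$. The worst case is taken over all dimensions, all starting points and all $H$ with condition number at most $\kappa$.

**Theorem 4** If $H$ has condition number at most $\kappa$, then for $k\ge1$

$$\frac{\|g_k\|}{\|g_0\|}\le\left(1-\kappa^{-1/k}\right)^k\le\left(\frac{\ln\kappa}{k}\right)^k.\tag{12}$$

If $a=\ln(1/\varepsilon)\ge1$ and $b=\ln\kappa\ge1$, then, with absolute constants,

$$N(\varepsilon,\kappa)\asymp\frac{\max\{a,b\}}{1+|\ln(a/b)|}.\tag{13}$$

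**Proof.** Suppose $g_k\ne0$, and write $\theta_j=\theta(H,u_j)$ and $\phi_j=\phi(H,u_j)$. By (10) and (8), $t_{j+1}/t_j=\phi_j$ and $\theta_{j+1}/\theta_j\le1-\phi_j$. Let $\bar\phi$ be the mean of $\phi_0,\dots,\phi_{k-1}$. The arithmetic-geometric mean inequality gives

$$\kappa^{-1}\le\theta_k/\theta_0\le(1-\bar\phi)^k,\qquad t_k/t_0\le\bar\phi^{\,k}.$$

This proves (12).

*Upper bound in (13).* Put $A=\max\{a,b\}$, $z=A/\min\{a,b\}$ and $x=A/k$. By (12), $k$ iterations suffice if $e^{-x}+e^{-x/z}\ge1$, and this holds if $xe^x\le z$. Since $xe^x\le e^{2x-1}$, it is enough that $2x\le1+\ln z$. As $A\ge z\ge1+\ln z$, we obtain $N(\varepsilon,\kappa)\le3A/(1+\ln z)$.

*Lower bound in (13).* For $0<\delta\le1/4$, let $J=\lceil3a/\delta\rceil$ and $K=\kappa^{1/J}$, so that $\ln K\ge b\delta/(4a)$. Take $H=\mathrm{diag}(1,K,\dots,K^J)$, and let the squared entries of $g_0$ be $(1-\delta)^{-i}$, $0\le i\le J$. Then

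$$t_0^2\ge(e^{\delta J}-1)/\delta\ge e^{2a}/\delta.$$

Let $y_0,\dots,y_J$ be the squared entries of $g_k$. The factor $\lambda/(h+\lambda)$ is at most one and is nonincreasing in $h$. Hence $y_0\le1$ and $y_i-y_{i-1}\le\delta y_i$, and summation gives $y_i\le1+\delta t_k^2$.

Let $N$ be the first index with $t_N\le\varepsilon t_0$. For $k<N$ we have $t_k^2\ge1/\delta$. Thus the variable $X$ associated with $(H,u_k)$ takes each value with probability at most $2\delta$. Its possible values form a geometric progression with ratio $K$.

*Case 1: $b\le400a$.* Take $\delta=1/4$. At most one value satisfies $|\ln X|<\frac12\ln K$. So, with probability at least $1/2$, $|\ln X|\ge b/(32a)\ge1/(32z)$. By (9), $\phi_k\ge cz^{-2}$ for $k<N$. Therefore $N\ge ca/(1+\ln z)$, and $a\ge A/400$.

*Case 2: $b>400a$.* Take $\delta=8\ln z/z\le1/8$. Then $K\ge z^2\ge\delta^{-2}$, so the interval $(\delta,1/\delta)$ contains at most one value of $X$. Markov's inequality gives $P(X\ge1/\delta)\le\delta$, and hence $P(X\le\delta)\ge1-3\delta$. By (7), $(\delta+\phi_k)^2\ge1-3\delta$, so $\phi_k\ge1-4\delta\ge e^{-8\delta}$ for $k<N$. Therefore $N\ge a/(8\delta)=A/(64\ln z)$. ∎

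The next result shows that, among the directions allowed in (3), the negative gradient is distinguished.

**Proposition 5** Let $q_k$ be any directions with $\cos\omega_k\ge\tau>0$. Suppose that $\Pi_1g_0\ne0$ and that the algorithm does not terminate. Then

$$\frac{t_{k+1}}{t_k}=1-\frac{h_1\cos\omega_k}{\theta(H,q_k/\|q_k\|)}+o(1).$$

Consequently, the convergence is Q-superlinear if and only if $\omega_k\to0$.

**Proof.** Since the algorithm does not terminate, $\lambda_k>0$. Thus $\|d_k\|=\Delta_k=t_k\cos\omega_k/\theta(H,q_k/\|q_k\|)$, and $\lambda_k\le t_k/\Delta_k\le\|H\|/\tau$. Because the multipliers are bounded, $u_k\to\Pi_1g_0/\|\Pi_1g_0\|$. Now (6) gives $(h_1+\lambda_k)\Delta_k/t_k\to1$, while $t_{k+1}=\lambda_k\Delta_k$. This proves the formula.

The denominator in the formula is at least $h_1$, and it tends to $h_1$ if $\omega_k\to0$. The equivalence follows. ∎

Two other features of the algorithm are essential. First, if the radius (5) is multiplied by a constant $\gamma<1$, the second equation in (7) becomes $E(X+\phi)^{-2}=\gamma^2$. Jensen's inequality then gives $t_{k+1}/t_k=\gamma\phi\ge1-\gamma$ at every step. Second, the Cauchy point already lies on the boundary of the region. Solving (2) by the dogleg or truncated conjugate gradient method would therefore reduce the iteration to steepest descent.

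## 4. SUPERLINEAR CONVERGENCE

We return to general $f$. We write $e_k=\|x_k-x^*\|$ and $\sigma_k=\sigma(H,u_k)$. Under (H1) we have $e_k\asymp t_k$.

**Theorem 6** Suppose that (H1) and (H2) hold. There is a constant $C$ such that, for every $N\ge1$,

$$\limsup_{k\to\infty}\ t_{k+N}/t_k\le(C/N)^N.$$

In particular $e_k^{1/k}\to0$, that is, the convergence is R-superlinear.

**Proof.** All trial steps are $O(t_k)$, so (11) applies for large $k$. Thus the accepted steps satisfy $\|d_k\|\asymp t_k$ and $\lambda_k\le t_k/\Delta_k\le\Lambda$ for some constant $\Lambda$. By (6) and (H2), $d_k=-(H+\lambda_k)^{-1}g_k+o(t_k)$. Since $g_{k+1}=g_k+Hd_k+o(t_k)$, we obtain

$$g_{k+1}/t_k=\lambda_k(H+\lambda_k)^{-1}u_k+o(1).\tag{14}$$

We claim that

$$\lambda_k\le C\sigma_k^2+o(1).\tag{15}$$

By Lemma 2(b), $\|u_k+d_k/\|d_k\|\,\|\le C\sigma_k+o(1)$. Together with (H2), this gives $\|(B_k-H)u_k\|\le C\sigma_k+o(1)$. As $\sigma(B,u)=\|(I-uu^T)Bu\|$, it follows that

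$$\sigma(B_k,u_k)\le C\sigma_k+o(1).$$

Applying Lemma 2(b) to $B_k$, we see that the first trial direction satisfies $\|(B_k-H)T(B_k,u_k)\|\le C\sigma_k+o(1)$. By Taylor's formula and Lemma 3, the ratio of the first trial step satisfies $|r_k-1|\le C\sigma_k+o(1)$.

Hence there is $\sigma_*>0$ such that the first trial step is accepted whenever $k$ is large and $\sigma_k\le\sigma_*$. For these $k$, Lemma 1 gives $\lambda_k\le C\sigma(B_k,u_k)^2$. If $\sigma_k>\sigma_*$, then $\lambda_k\le\Lambda\sigma_k^2/\sigma_*^2$. This proves (15).

Fix $N$. Choose a subsequence of indices $k$ along which $t_{k+N}/t_k$ tends to its upper limit and $(u_{k+j},\lambda_{k+j})\to(\bar u_j,\bar\lambda_j)$ for $0\le j\le N$. By (14), the upper limit is at most $\prod_{j<N}(\bar\lambda_j/h_1)$.

We may assume that these factors are positive. Then (14) shows that $\bar u_{j+1}$ is the normalization of $(H+\bar\lambda_j)^{-1}\bar u_j$. By (15) and Lemma 2(c),

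$$\sum_{j<N}\bar\lambda_j\le C\sum_{j<N}\big(\theta(H,\bar u_j)-\theta(H,\bar u_{j+1})\big)\le C\|H\|,$$

with $C$ independent of $N$. The arithmetic-geometric mean inequality gives the stated bound. Finally, that bound implies $\limsup t_k^{1/k}\le C/N$ for every $N$. ∎

We next verify (H1) and (H2) for the BFGS update

$$B_{k+1}=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}+\frac{y_ky_k^T}{y_k^Td_k},\qquad y_k=g_{k+1}-g_k.$$

The following lemma holds for arbitrary steps $d_k$.

**Lemma 7** (See Theorems 2.1 and 3.2 in [15]) Let $B_0\succ0$, $y_k^Td_k\ge\ell\|d_k\|^2>0$ and $\|y_k\|^2\le Ly_k^Td_k$ for all $k$, where $\ell$ and $L$ are positive constants. Then all $B_k$ are positive definite, and the following hold.

(a) For each $\pi\in(0,1)$ there is $\beta>0$ such that, for every $k$, at least $\pi k$ indices $j<k$ satisfy $\beta^{-1}\le\|B_jd_j\|/\|d_j\|\le\beta$.

(b) If $H\succ0$ and $\sum_k\|y_k-Hd_k\|/\|d_k\|<\infty$, then $\|B_k\|$ and $\|B_k^{-1}\|$ are bounded and $\|(B_k-H)d_k\|=o(\|d_k\|)$.

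**Theorem 8** Suppose that $\ell I\preceq\nabla^2f\preceq LI$ on $R^n$ with $\ell>0$, and that $\nabla^2f$ is Lipschitz continuous near the minimizer $x^*$. For any $x_0$ and any $B_0\succ0$, Algorithm 1 with the BFGS update either stops at $x^*$ or converges to $x^*$ R-superlinearly.

**Proof.** Suppose the run is infinite. The hypotheses of Lemma 7 hold, and the update gives $\|B_j\|\le\|B_0\|+Lj$. Put $J=M+1$ and $\pi=1-1/(2J)$. Call $j$ *good* if it satisfies the inequalities of Lemma 7(a).

Let $k=NJ$, let $j<k$ be good, and put $\nu=t_j/\Delta_j$. By (6), $\nu\ge\max\{\lambda_j,\beta^{-1}\}$. If $p=0$ at iteration $j$, then $\nu=\theta(B_j,u_j)$, and substituting $g_j=-B_jd_j-\lambda_jd_j$ gives

$$\nu^3\Delta_j^2=g_j^TB_jg_j\le\big(2\|B_j\|\beta^2+2\nu^2\beta\big)\Delta_j^2.$$

Hence $\nu\le Ck^{1/3}$. By (11), the same bound holds if $p\ge1$.

Write $f^*=f(x^*)$. Since $t_{j+1}\le t_j+L\Delta_j\le(1+L\beta)t_j$, strong convexity gives $f_{j+1}-f^*\le Ct_j^2$. By Lemma 3,

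$$pred_j\ge t_j^2/(2\nu)\ge ck^{-1/3}(f_{j+1}-f^*).$$

The acceptance test now yields

$$f_{j+1}-f^*\le(f_{l(j)}-f^*)/(1+ck^{-1/3}).$$

Divide $\{0,\dots,k-1\}$ into $N$ consecutive blocks of length $J$. At least $N/2$ of them contain only good indices. Across each such block, the nonincreasing quantity $f_{l(j)}-f^*$ is divided by at least $1+ck^{-1/3}$. Thus

$$f_{l(k)}-f^*\le(f_0-f^*)\exp(-ck^{2/3})$$

for all multiples $k$ of $J$. By monotonicity of $f_{l(k)}$ and strong convexity, $\sum e_k<\infty$, and (H1) holds.

For large $k$, $\|y_k-Hd_k\|\le C(e_k+e_{k+1})\|d_k\|$. Lemma 7(b) therefore gives (H2), and Theorem 6 applies. ∎

The conclusion of Theorem 6 cannot be strengthened to Q-superlinear convergence, even if $B_k\to H$.

**Example 9** Let $f(x)=\frac12x^THx$ with $H=\mathrm{diag}(1,2)$. Let $s$ be the absolute value of the second entry of the gradient divided by the first, and start with $s=1$. A step with $B_k=H$ multiplies $s$ by $(1+\lambda_k)/(2+\lambda_k)\in[1/2,3/4]$.

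In stage $i=1,2,\dots$, take such steps until $s\le10^{-i}$. Then take one step with

$$B_k=H-wu_k^T-u_kw^T,\qquad w=Hu_k-\theta(H,u_k)u_k.$$

Here $\|B_k-H\|=\|w\|\le10^{-i}$ and $B_ku_k=\theta(H,u_k)u_k$. This step is therefore the exact steepest descent step, and it has $r_k=1$. It turns the gradient through a right angle and replaces $s$ by $1/s$.

Every step decreases $f$ at least as much as steepest descent does, so (H1) and (H2) hold. However, every stage contains a step with $B_k=H$ and $s\in[1/2,1]$. At such a step $t_{k+1}/t_k\ge c$ by Lemma 1.

With exact Hessians this behavior is impossible.

**Theorem 10** Suppose that (H1) and (H3) hold. Then exactly one of the following occurs.

(a) $e_{k+1}=O(e_k^{5/3})$.

(b) There are eigenvalues $h<h'$ of $H$ and a constant $C_*>0$ such that

$$\frac{e_{k+1}}{e_k}\sim C_*\left(\frac h{h'}\right)^{2k},\qquad\text{and hence}\qquad e_k^{1/k^2}\to\frac h{h'}.$$

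In both cases the convergence is Q-superlinear. In case (b), the Newton step lies outside the trust region for all large $k$.

**Proof.** The two alternatives are incompatible, because (b) implies $e_{k+1}/e_k^{5/3}\to\infty$.

*One step.* There is a neighborhood $V$ of $x^*$ in which the first trial step is always accepted, since the model error is $O(t_k^3)$ and $pred_k\ge ct_k^2$. Write $\theta_k$, $\hat\lambda_k$ and $\phi_k$ for the values of $\theta$, $\lambda$ and $\phi$ at $(H,u_k)$. We have $\|B_k-H\|=O(t_k)$, and the map $\phi T$ is smooth. So (10) gives, uniformly for $x_k\in V$,

$$g_{k+1}/t_k=\phi_kT(H,u_k)+O(t_k),\qquad\phi_k\asymp\sigma_k^2.\tag{16}$$

Put $z_k=t_k/\sigma_k^3\in(0,\infty]$. If $\liminf z_k>0$, then $\sigma_k^2=O(t_k^{2/3})$, and (16) gives (a). From now on, suppose that $\liminf z_k=0$.

*Small values of $z_k$ persist.* Put $\xi_k=t_k/\sigma_k^2=z_k\sigma_k$. We use (16), Lemma 2(a) and the Lipschitz continuity of $\sigma(H,\cdot)$. They provide $\delta_0>0$ such that $x_k\in V$ and $z_k\le\delta_0$ imply

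$$\frac{t_{k+1}}{t_k}=\phi_k(1+O(\xi_k)),\qquad u_{k+1}=T(H,u_k)+O(\xi_k),\qquad\sigma_{k+1}\ge c\sigma_k.\tag{17}$$

In that case

$$z_{k+1}\le C\sigma_k^2z_k=Ct_k^{2/3}z_k^{1/3}.$$

Since $t_k\to0$, the inequality $z_k\le\delta_0$ passes from $k$ to $k+1$ once $k$ is large. So (17) holds for all $k$ from some index $k_0$ on. In particular, $\sigma_k$ is bounded below by a positive geometric sequence for $k\ge k_0$.

*The errors in (17) are negligible.* Call a sequence *negligible* if it is $O(\gamma^k)$ for every $\gamma>0$. By Theorem 6, $t_k$ is negligible, and therefore so is $\xi_k$. By (8) and (17), $\theta_{k+1}\le\theta_k-\hat\lambda_k+O(\xi_k)$. Hence $\sum\hat\lambda_k<\infty$. Define

$$P_k=\prod_{j=k_0}^{k-1}\theta_j(H+\hat\lambda_j)^{-1}.$$

The norms of $P_k$ and $P_k^{-1}$ grow at most geometrically. By (17), $P_{k+1}^{-1}u_{k+1}-P_k^{-1}u_k$ is negligible. Thus $P_k^{-1}u_k$ converges to a vector $v$, and $u_k-P_kv$ is negligible.

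Since $\|u_k\|=1$, we have $v\ne0$. Since $\sigma_k$ is not negligible, $v$ is not an eigenvector of $H$. Let $h<h'$ be the two smallest eigenvalues at which $v$ has a nonzero component.

*The rate.* As $\sum\hat\lambda_j<\infty$, for each $i$ the product $\prod_{j=k_0}^{k-1}(h_i+\hat\lambda_j)$ is asymptotic to a positive multiple of $h_i^k$. Put $\chi=(h/h')^2$. The squared norm of the component of $u_k$ then tends to one at $h$, is asymptotic to $C_1\chi^k$ at $h'$ for some $C_1>0$, and is $o(\chi^k)$ at every other eigenvalue. In particular, $\theta_k-h=O(\chi^k)$.

In the identity (9), the eigenvalue $h$ contributes $O(\chi^{2k})$, and the eigenvalue $h'$ gives the main term:

$$\phi_k\sim C_1\,\psi(h'/h)\,\chi^k,\qquad\psi(x)=\frac{(x-1)^2(2x+1)}{2x^2}.$$

Also $e_k\sim t_k/h$, because $u_k$ approaches the eigenspace of $h$. Now (17) gives the first relation in (b), and summing logarithms gives the second.

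Finally, $\sigma(B_k,u_k)\ge\sigma_k-O(t_k)>0$ for large $k$. So the inequality in (5) is strict. ∎

It remains to identify the typical alternative and to show that the exponent in (a) is sharp.

**Theorem 11** Let $B_k=\nabla^2f(x_k)$.

(i) Suppose that $g(x^*)=0$, that $H=\nabla^2f(x^*)\succ0$ is not a multiple of $I$, and that $\nabla^2f$ is Lipschitz continuous near $x^*$. There is an open set of starting points, of Lebesgue density one at $x^*$, from which $x_k\to x^*$ and Theorem 10(b) holds with $(h,h')=(h_1,h_2)$.

(ii) For $f(x,y)=\frac12x^2+y^2-x^2y$, there are infinite runs converging to the nondegenerate local minimizer $0$ with $e_{k+1}\asymp e_k^{5/3}$.

**Proof.** Take $V$ as in the preceding proof, open and so small that $g$ is a diffeomorphism on $V$. The iteration map is continuous on $V\setminus\{x^*\}$. We describe a point of $V$ by its gradient $tu$, where $\|u\|=1$.

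(i) Put $s=\|\Pi_2u\|/\|\Pi_1u\|$ and $\Pi_+=I-\Pi_1-\Pi_2$. Let $U$ be the open subset of $V$ defined by

$$0<s<\delta,\qquad\|\Pi_+u\|<\|\Pi_2u\|,\qquad0<t<\delta s^3.$$

If $x_k\in U$, then $\sigma_k\asymp s_k$, $z_k=O(\delta)$, $\hat\lambda_k=O(\delta^2)$ and $\xi_k=O(\delta s_k)$. For small $\delta$, (17) therefore gives

$$s_{k+1}=\Big(\frac{h_1}{h_2}+O(\delta)\Big)s_k,\qquad\frac{\|\Pi_+u_{k+1}\|}{\|\Pi_2u_{k+1}\|}\le\frac{h_2}{h_3}+O(\delta),\qquad t_{k+1}\le C\delta^2t_k.$$

The middle estimate is unnecessary if $H$ has only two distinct eigenvalues.

Fix a small $\delta$. Then $U$ is invariant, and along any orbit in $U$ we have $x_k\to x^*$ and $z_k\to0$. The proof of Theorem 10 shows that (b) holds. The first two conditions defining $U$ force $h=h_1$ and $h'=h_2$.

Let $W$ be the open set of points whose orbit remains in $V$ until it enters $U$. Take a unit vector $v$ with $\Pi_1v\ne0$ and $\Pi_2v\ne0$, and iterate the map $T(H,\cdot)$ from $Hv/\|Hv\|$. No iterate is an eigenvector, so $\phi>0$ at each of them. The multipliers are less than $\|H\|$, so some iterate $\bar u_j$ satisfies the first two conditions defining $U$.

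Now start the algorithm at $x_0=x^*+\alpha v$ and let $\alpha\downarrow0$. Applying (16) $j$ times gives $u_j\to\bar u_j$ and $t_j\to0$. Thus $x_0\in W$ for all small $\alpha$. This holds for almost every $v$, so dominated convergence in polar coordinates shows that $W$ has density one at $x^*$.

(ii) Here $H=\mathrm{diag}(1,2)$. By (10), one step with $d=(d^{(1)},d^{(2)})$ replaces the gradient $tu$ by

$$t\,(\phi T)(B,u)-\big(2d^{(1)}d^{(2)},\ (d^{(1)})^2\big),$$

where $B$ is the current Hessian. Write the gradient as $(\alpha,\beta)$ with $\alpha>0$, and put $s=\beta/\alpha$ and $\zeta=\beta^3/\alpha^4=s^3/\alpha$. Consider the region

$$Q=\{0<\alpha\le\delta,\ 1\le\zeta\le4\}.$$

The following estimates hold uniformly on $Q$ as $\alpha\to0$. We have $u\to(1,0)$, $t\sim\alpha$ and $d=(-\alpha,0)+o(\alpha)$. The smooth nonnegative function $\phi$ vanishes at $(H,(1,0))$, so the derivative of $\phi T$ vanishes there. Since $\|B-H\|=O(\alpha)$, it follows that

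$$(\phi T)(B,u)=(\phi T)(H,u)+o(\alpha).$$

By (9), $\phi(H,u)\sim\psi(2)s^2=\frac58s^2$. The entries of $T(H,u)$ are asymptotic to $1$ and $s/2$. The new gradient therefore satisfies

$$\alpha^+=\tfrac58\zeta^{2/3}\alpha^{5/3}(1+o(1)),\qquad\beta^+=\alpha^2\big(\tfrac5{16}\zeta-1+o(1)\big).\tag{18}$$

For small $\delta$, we thus have $0<\alpha^+\le\alpha/2$ on $Q$. If $\zeta=1$, then $\zeta^+<0$. If $\zeta=4$, then $\zeta^+\ge c\alpha^{-2/3}>4$.

We finish by a shooting argument. Start from the segment $\{\alpha=\delta,\ 1\le\zeta\le4\}$. By the intermediate value theorem, it has a closed subsegment whose image lies in $Q$ and has $\zeta=1$ and $\zeta=4$ at its two ends. Repeating this construction gives nested nonempty compact subsegments. The orbit of a point in their intersection remains in $Q$. Along this orbit, (18) gives $e_k\to0$ and $e_{k+1}\asymp e_k^{5/3}$. ∎

## 5. CONCLUSIONS AND FUTURE WORKS

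A radius equal to the length of the Cauchy step generally excludes the Newton step. With exact sub-problem solutions, it still gives superlinear convergence at nondegenerate minimizers. The convergence is Q-superlinear for exact Lipschitz Hessians, and the typical rate depends on the two smallest distinct eigenvalues of the Hessian. It is R-superlinear for BFGS matrices under the hypotheses of Theorem 8.

Two questions remain open. We do not know whether the BFGS version is Q-superlinear, and Example 9 shows that the Dennis–Moré condition alone cannot settle this. It would also be useful to know how accurately (2) must be solved to preserve the rate in Theorem 10(b).
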